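# A THRESHOLD BEYOND MONOTONICITY FOR THE BARYCENTRIC PROJECTED-SUBGRADIENT ALGORITHM ON AFFINE EQUILIBRIUM PROBLEMS WITH CONVEX COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far pseudomonotonicity can be removed from the convergence theorem of Hieu and Moudafi for affine bifunctions with a Lipschitz convex cost on a bounded set. Let the symmetric part of the linear operator be at least $-K$ in one direction and at least $\mu>0$ in the others, and let the skew part have norm $a\in(0,\mu]$. If $K\le4\mu^3/a^2-6\mu$, every run of the algorithm with bounded subgradients approaches the solution set in norm. If $K\ge4\mu^3/a^2+4\mu$, this can fail, although no linearization shows an undamped oscillation. The counterexample is three-dimensional when admissible subgradient errors are used. For stepsizes $(n+1)^{-s}$, $1/2<s<2/3$, it can be realized with exact gradients in a higher finite dimension.

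**Keywords.** Equilibrium problem; Lyapunov function; Nonmonotone bifunction; Projected subgradient method; Splitting algorithm.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 47J20.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For $f=f_1+f_2$, we consider the equilibrium problem

$$\text{Find }x^*\in C\text{ such that }f(x^*,y)\ge0,\ \forall y\in C,\tag{EP}$$

with solution set $EP(f,C)$. Hieu and Moudafi [9] proposed the barycentric projected-subgradient algorithm

$$\begin{cases}x_0\in C,\quad w_n^i\in\partial_{\varepsilon_n}f_i(x_n,\cdot)(x_n),\quad i=1,2,\\ \alpha_n=\beta_n/\max\{\rho_n,\|w_n^1\|,\|w_n^2\|\},\\ x_{n+1}=\frac12\big[P_C(x_n-\alpha_nw_n^1)+P_C(x_n-\alpha_nw_n^2)\big],\end{cases}\tag{BPS}$$

whose parameters obey

A1. $\rho_n\ge\rho>0$, $\beta_n>0$, $\varepsilon_n\ge0$;

A2. $\sum_n\beta_n/\rho_n=+\infty$ and $\sum_n(\beta_n\varepsilon_n/\rho_n+\beta_n^2)<+\infty$.

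Their convergence theorem requires $f$ to be pseudomonotone and paramonotone. The test problems in [9, Sect. 5] have the form

$$f_1(x,y)=\langle Px+Qy+q,y-x\rangle,\qquad f_2(x,y)=h(y)-h(x),\tag{1.1}$$

with $h$ convex, and the matrices are drawn so that $M=P+Q$ is positive definite. We ask how indefinite $M$ may be if (BPS) is to work for every feasible set and every cost. Write $M=S+A$, with $S$ self-adjoint and $A$ skew-adjoint.

The related methods in [2, 8, 15] also assume pseudomonotonicity. Extragradient-type methods can work under a Minty or weak Minty condition [7, 18], which still makes the distance to a fixed solution decrease. When $A=0$, (EP) describes the stationary points of a weakly convex function, a well-studied setting for subgradient methods [6]. Lyapunov functions have recently been computed for particular games violating the Minty condition [4]. The closest general criterion known to us is the theorem of Smith [17], see also [11]. It concerns smooth differential equations, and it applies to $\dot x=-Mx-\nabla h(x)$, whatever $A$ is, when the two smallest eigenvalues of $S$ have a positive sum.

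On the negative side, [9, Remark 4.3] shows that a planar rotation defeats (BPS). Such a rotation can be produced whenever $S$ has two negative eigenvalues and $A\ne0$ (Remark 5.1). We therefore allow one negative direction, and assume that

$$\langle Mx,x\rangle\ge\mu\|x\|^2-(K+\mu)\langle e,x\rangle^2,\quad\forall x\in H,\tag{1.2}$$

where $\|e\|=1$, $\mu>0$ and $K\ge0$. If $a=\|A\|\le\mu$, rotations are impossible however large $K$ is (Remark 5.2). One might then expect that no bound on $K$ is needed.

We show that a bound is needed, and determine it to within $10\mu$. Consider bounded feasible sets, Lipschitz convex costs and runs with bounded subgradients, and let $0<a\le\mu$. Then $\operatorname{dist}(x_n,EP(f,C))\to0$

$$\text{always holds if }K\le\frac{4\mu^3}{a^2}-6\mu,\qquad\text{and can fail if }K\ge\frac{4\mu^3}{a^2}+4\mu.$$

In particular, the exponent of $a$ and the constant $4$ are optimal as $a/\mu\to0$. For small $a/\mu$, the first range is much larger than the range $K<\mu$ of Smith's criterion. The failure is caused by two coaxial conical spirals. It occurs in $\mathbb R^3$ for all admissible stepsizes, with suitable errors $\varepsilon_n$ satisfying A2. For the stepsizes $\beta_n=(n+1)^{-0.51}$ used in [9], it occurs with exact gradients in $\mathbb R^{15}$.

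Sect. 2 collects the tools we use. The convergence theorem is proved in Sect. 3, and the counterexamples are built in Sect. 4. Sect. 5 discusses the hypotheses.

## 2. Preliminaries

As in [9], for a convex function $\varphi:C\to\mathbb R$ we put

$$\partial_\varepsilon\varphi(x)=\{w\in H:\varphi(y)-\varphi(x)+\varepsilon\ge\langle w,y-x\rangle,\ \forall y\in C\},\qquad\partial\varphi=\partial_0\varphi.$$

Thus $\partial\varphi$ incorporates the normal cone of $C$. In (1.1), $P$ and $Q$ are bounded linear operators, and $Q$ is self-adjoint and positive semidefinite. Since

$$f(x,y)=\langle Mx+q,y-x\rangle+h(y)-h(x)+\langle Q(y-x),y-x\rangle,\tag{2.1}$$

and $x$ solves (EP) exactly when it minimizes $f(x,\cdot)$ on $C$, the solutions are the zeros of

$$F(x)=Mx+q+\partial h(x).$$

Dividing $f_1$, $f_2$, $\rho_n$ and $\varepsilon_n$ by $\mu$ preserves the iterates and conditions A1, A2. Hence we take $\mu=1$ in the proofs of Sects. 3 and 4.

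**Lemma 2.1.** [5, Theorem 3.6 and Lemma 3.3] *Let $\varphi:C\to\mathbb R$ be convex and $L$-Lipschitz.*

(i) *From each point of $C$ there starts an $L$-Lipschitz curve $y:[0,\infty)\to C$ with $-\dot y\in\partial\varphi(y)$ almost everywhere.*

(ii) *For any Lipschitz curve $y$ in $C$ and almost every $t$, one has $(\varphi\circ y)'(t)=\langle w,\dot y(t)\rangle$ for all $w\in\partial\varphi(y(t))$.*

The Lipschitz constant in (i) follows from $\|\dot y\|^2=-(\varphi\circ y)'\le L\|\dot y\|$.

**Lemma 2.2.** [1, Proposition 2] *Let $\tau_n,b_n\ge0$ satisfy $\sum_n\tau_n=+\infty$, $\sum_n\tau_nb_n<+\infty$ and $|b_{n+1}-b_n|\le c\tau_n$ for some $c$. Then $b_n\to0$.*

We also use the chain rule $(\gamma\circ u)'=\gamma'(u)\dot u$. It holds almost everywhere for Lipschitz maps $u:\mathbb R\to\mathbb R$ and $\gamma:\mathbb R\to H$, with $\gamma'$ set to zero where it does not exist; see [16]. The letters $c,c_1,c_2,\dots$ denote positive constants independent of $n$ and $t$.

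## 3. Convergence without pseudomonotonicity

We replace conditions B1–B4 of [9] by the following hypotheses.

C1. $C$ is bounded, $f_1,f_2$ have the form (1.1), and $h$ is convex and Lipschitz on $C$;

C2. $M$ satisfies (1.2);

C3. The selected sequences $\{w_n^1\}$, $\{w_n^2\}$ are bounded.

Hypothesis C3 is the alternative to B3 mentioned in [9, Sect. 3]. The proof uses a Lyapunov function built around a curve of partial equilibria, in the spirit of the composite functions of singular perturbation theory [14].

**Theorem 3.1.** *Assume A1, A2, C1–C3 and*

$$\|A\|^2(K+6\mu)\le4\mu^3.\tag{3.1}$$

*Then the sequence $\{x_n\}$ generated by* (BPS) *is relatively compact in norm, and all its cluster points solve* (EP). *If $EP(f,C)$ contains no arc, the whole sequence converges strongly to a solution.*

*Proof.* Write $x_e=\langle e,x\rangle$ and $b=K+3$. For $v\in\mathbb R$, let

$$G_v(x)=F(x)+2(b-1)(x_e-v)e.$$

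By (1.2), for $p\in G_v(x)$ and $p'\in G_v(x')$,

$$\langle p-p',x-x'\rangle\ge\|x-x'\|^2+b(x-x')_e^2.\tag{3.2}$$

The operator $G_v$ is the sum of $\partial h$ and a continuous, strongly monotone affine map. It therefore has a unique zero $\gamma(v)\in C$.

Since $2(b-1)(v'-v)e\in G_v(\gamma(v'))$, inequality (3.2) shows that every difference quotient $g$ of $\gamma$ satisfies

$$\|g\|^2+bg_e^2\le2(b-1)g_e.\tag{3.3}$$

Maximizing quadratics in $g_e$, we deduce

$$\|g\|^2\le\frac{(b-1)^2}{b}\le b,\qquad\|g\|^2+2g_e\le2bg_e-bg_e^2\le b.\tag{3.4}$$

Thus $\gamma$ is Lipschitz, and (3.4) holds for $g=\gamma'(v)$. The rest of the proof consists of four claims.

**Claim 1.** *Let $p\in F(x)$, $\Delta=x-\gamma(x_e)$, and let $g$ satisfy* (3.4). *Then*

$$\|\Delta\|\le\|p\|,\qquad|\langle A\Delta,p+p_eg\rangle|\le\theta\|p\|^2,\quad\text{where }\theta=\tfrac12\|A\|\sqrt{K+\tfrac{11}2}<1.$$

*The proof of Claim 1.* Put $r=p-\Delta$. As $p\in G_{x_e}(x)$, (3.2) gives $\langle r,\Delta\rangle\ge b\Delta_e^2$. Hence

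$$\|p\|^2\ge\|\Delta\|^2+E^2,\qquad E:=\big(\|r\|^2+2b\Delta_e^2\big)^{1/2}.\tag{3.5}$$

For a unit vector $\xi$, the Cauchy–Schwarz inequality gives

$$\langle\xi,r+p_eg\rangle=\big\langle r,\xi+\langle\xi,g\rangle e\big\rangle+\Delta_e\langle\xi,g\rangle\le E\Big(\|\xi+\langle\xi,g\rangle e\|^2+\frac{\|g\|^2}{2b}\Big)^{1/2}.$$

Moreover,

$$\|\xi+\langle\xi,g\rangle e\|^2=1+\langle\xi,g+e\rangle^2-\xi_e^2\le2+2g_e+\|g\|^2\le b+2.$$

Consequently $\|r+p_eg\|\le E\sqrt{b+5/2}$. Since $\langle A\Delta,\Delta\rangle=0$, we obtain

$$|\langle A\Delta,p+p_eg\rangle|=|\langle A\Delta,r+p_eg\rangle|\le2\theta\|\Delta\|E.$$

The claim follows from (3.5) and (3.1).

**Claim 2.** *Let $\tau_n=\alpha_n/2$, $t_0=0$ and $t_{n+1}=t_n+\tau_n$. Then $t_n\to\infty$, and there are a Lipschitz curve $y:[0,\infty)\to C$ and $\eta\in L^2(0,\infty;H)$ such that*

$$-\dot y+\eta\in F(y)\ \text{a.e.},\qquad\sum_n\int_{t_n}^{t_{n+1}}\|y(t)-x_n\|^2dt<+\infty.\tag{3.6}$$

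*The proof of Claim 2.* By A1 and C3, $c\beta_n/\rho_n\le\alpha_n\le\beta_n/\rho_n$. Hence $\sum\tau_n=+\infty$ and $\sum\tau_n^2<+\infty$. For $z\in C$, nonexpansiveness of $P_C$ gives

$$\|P_C(x_n-\alpha_nw_n^i)-z\|^2\le\|x_n-z\|^2+2\alpha_n\big(f_i(x_n,z)+\varepsilon_n\big)+\beta_n^2.$$

Averaging over $i$, as in [9], we get

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\tau_nf(x_n,z)+\delta_n,\tag{3.7}$$

where $\delta_n=2\alpha_n\varepsilon_n+\beta_n^2$ is summable.

Let $\kappa=\|Q\|+1$ and $y(0)=x_0$. On $[t_n,t_{n+1}]$, continue $y$ by Lemma 2.1(i), applied to

$$\varphi_n(z)=h(z)+\langle Mx_n+q,z\rangle+\tfrac\kappa2\|z-x_n\|^2.$$

These functions have a common Lipschitz constant on $C$, so $y$ is Lipschitz. Almost everywhere on $[t_n,t_{n+1}]$,

$$-\dot y-Mx_n-q-\kappa(y-x_n)\in\partial h(y).\tag{3.8}$$

Testing (3.8) at $x_n$ and using (2.1), we find

$$\tfrac12\tfrac d{dt}\|y-x_n\|^2\le-f(x_n,y)-\|y-x_n\|^2.$$

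Integrate this inequality and combine it with (3.7) for $z=y(t_{n+1})$. Since $|f(x_n,y(t_{n+1}))-f(x_n,y(t))|\le c\tau_n$ on the interval, the result is

$$\|x_{n+1}-y(t_{n+1})\|^2+2\int_{t_n}^{t_{n+1}}\|y-x_n\|^2dt\le\|x_n-y(t_n)\|^2+2c\tau_n^2+\delta_n.$$

Summation proves the second assertion of (3.6). By (3.8), the first holds with $\eta=(M-\kappa I)(y-x_n)$, which belongs to $L^2$.

**Claim 3.** *With $R(x)=\|x-\gamma(x_e)\|$, we have $\sum_n\tau_nR(x_n)^2<+\infty$.*

*The proof of Claim 3.* The function

$$V(x)=\tfrac12\langle Sx,x\rangle+\langle q,x\rangle+h(x)+\langle A\gamma(x_e),x\rangle+\int_0^{x_e}\langle A\gamma(v),\gamma'(v)\rangle\,dv$$

is bounded and Lipschitz on $C$. Along $y$, put $p=-\dot y+\eta$, $\Delta=y-\gamma(y_e)$ and $g=\gamma'(y_e)$.

By Lemma 2.1(ii), the first three terms of $V(y)$ have derivative $\langle p-Ay,\dot y\rangle$. The last two have derivative $\langle A\gamma(y_e),\dot y\rangle-\langle A\Delta,g\rangle\dot y_e$. Therefore, almost everywhere,

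$$\begin{aligned}\tfrac d{dt}V(y)&=\langle p,\dot y\rangle-\langle A\Delta,\dot y+\dot y_eg\rangle\\&=-\|p\|^2+\langle A\Delta,p+p_eg\rangle+\langle p,\eta\rangle-\langle A\Delta,\eta+\eta_eg\rangle\\&\le-(1-\theta)\|p\|^2+c\|p\|\|\eta\|\\&\le-\tfrac{1-\theta}2\|p\|^2+c_1\|\eta\|^2,\end{aligned}$$

by Claim 1 and (3.4). Thus $p\in L^2$. Since $R(y)\le\|p\|$ and $R$ is Lipschitz, the claim follows from (3.6).

**Claim 4.** *The conclusions of the theorem hold.*

*The proof of Claim 4.* By C3, $\|x_{n+1}-x_n\|\le c\tau_n$. Lemma 2.2, applied to $R(x_n)^2$, gives

$$\|x_n-\gamma(\langle e,x_n\rangle)\|\to0.$$

The real sequence $\langle e,x_n\rangle$ is bounded and its increments tend to zero, so its cluster values form a compact interval $I_0$. Hence $\{x_n\}$ is relatively compact, with cluster set $\gamma(I_0)$.

For $v\in I_0$, passing to the limit gives $\gamma(v)_e=v$. It follows that $0\in G_v(\gamma(v))=F(\gamma(v))$ and that $\gamma$ is injective on $I_0$. So $\gamma(I_0)$ is either a single solution or an arc of solutions. □

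## 4. A double-spiral counterexample

In this section,

$$0<a\le\mu,\qquad K\ge\frac{4\mu^3}{a^2}+4\mu,\qquad M_0=\begin{pmatrix}-K&0&0\\0&\mu&-a\\0&a&\mu\end{pmatrix}.\tag{4.1}$$

Both $M_0$ and $M_0\oplus\mu I$ satisfy (1.2), and their skew parts have norm $a$.

**Theorem 4.1.** *Assume* (4.1), *and take $P=M$, $Q=0$, $q=0$ and $C=\{x:\|x\|\le2\}$. In each of the following cases there are a convex function $h:H\to\mathbb R$ and a run of* (BPS), *satisfying A1, A2 and C1–C3, which does not converge and has a cluster point outside $EP(f,C)$.*

(i) *$H=\mathbb R^3$ and $M=M_0$. The sequences $\{\rho_n\}$, $\{\beta_n\}$ are arbitrary subject to A1 and A2, and the errors $\varepsilon_n\to0$ are suitably chosen.*

(ii) *$\varepsilon_n=0$, $\rho_n=\mu$ and $\beta_n=(n+1)^{-s}$ with $1/2<s<2/3$. Here $H=\mathbb R^{2N+5}$ for an integer $N>2/(2-3s)$, and $M=M_0\oplus\mu I$. In this case $h$ is differentiable at every iterate, so $x_0$ determines the run.*

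We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, so that $M_0=\operatorname{diag}(-K,1+\mathrm ia)$ when $\mu=1$. Subdifferentials are now taken on the whole space. The next lemma gives a loop made of two trajectories and an arc of solutions. Its cost function is an envelope of tangent planes, as in Rockafellar's construction [13].

**Lemma 4.1.** *Assume* (4.1) *with $\mu=1$. There exist $k,\omega,\lambda>0$, vectors $z_0,D\in\mathbb R^3$ and a $k$-strongly convex function $h:\mathbb R^3\to\mathbb R$ with the following properties. Put*

$$J=\operatorname{diag}(k,k+\mathrm i),\quad z(\sigma)=\mathrm e^{\sigma J}z_0,\quad\hat z(\sigma)=\mathrm e^{\sigma J}(z_0+D),\quad F=M_0+\partial h.$$

(a) *$0\in F(0)$, and $0\in F(z(\sigma))$ for $\sigma\le0$;*

(b) *$-\omega\hat z'(\sigma)\in F(\hat z(\sigma))$ for $\sigma\le0$;*

(c) *$\lambda rD\in F(z_0+rD)$ for $0\le r\le1$;*

(d) *$0\notin F(z_0+D)$.*

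*Proof.* Let $K_0=4+4/a^2$ and $\omega=2/a$. For small $k\ge0$, set

$$\zeta=k+\mathrm i,\quad m=1+k+\mathrm ia,\quad K_1=K_0-k,\quad T=\operatorname{diag}(-K_1,m).$$

Define $\ell>0$, $D=(d_1,d_2)$, $\lambda$ and $\nu=(\nu_1,\nu_2)$ by

$$\ell^2=-\Big(1-\frac{k\omega}{K_1}\Big)|\zeta|^2\operatorname{Re}\frac{\bar m}{m+\omega\zeta},\qquad d_1=\frac{\omega\ell}{K_1-k\omega},\qquad d_2=-\frac{\omega\zeta}{m+\omega\zeta},$$

$$\lambda=\frac{\langle TD,D\rangle}{\|D\|^2},\qquad\nu=\lambda D-TD.$$

At $k=0$ we have $m+\mathrm i\omega=\bar m(2\mathrm i-a)/a$, and hence

$$\begin{gathered}\ell^2=|1+d_2|^2=\frac{a^2}{4+a^2},\qquad d_2=\frac{-2}{2+a^2-\mathrm ia},\qquad|d_2|^2=\frac4{(1+a^2)(4+a^2)},\\K_0d_1=\frac2{\sqrt{4+a^2}},\qquad K_0d_1^2=\frac{a^2}4|d_2|^2.\end{gathered}\tag{4.2}$$

Since $K_0\ge8$, it follows that at $k=0$

$$0<1-\lambda=\frac{(K_0+1)d_1^2}{\|D\|^2}\le\frac{9a^2}{32}.\tag{4.3}$$

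All these quantities are thus well defined and continuous near $k=0$, with $\lambda>0$. For $k>0$, put $z_0=(\ell/k,1)$. Then $Jz_0=(\ell,\zeta)$, and the definitions give

$$\omega J(z_0+D)=-TD,\qquad\langle TJz_0,D\rangle=0,\qquad\langle\nu,D\rangle=0.\tag{4.4}$$

For $\sigma\in\mathbb R$, define the affine function

$$L_\sigma(y)=-\int_0^\sigma\langle Tz(t),z'(t)\rangle\,dt-\langle Tz(\sigma),y-z(\sigma)\rangle.$$

**Claim 1.** *For small $k>0$, every $t\in\mathbb R$ and $y\in\{z(t),\hat z(t)\}$, the function $\sigma\mapsto L_\sigma(y)$ attains its maximum at $\sigma=t$.*

*The proof of Claim 1.* We have

$$\partial_\sigma L_\sigma(y)=-\langle Tz'(\sigma),y-z(\sigma)\rangle.$$

The map $\mathrm e^{tJ}$ is a similarity commuting with $T$. Replacing $(\sigma,y)$ by $(\sigma+t,\mathrm e^{tJ}y)$ therefore multiplies this derivative by $\mathrm e^{2kt}$, and it suffices to determine its sign when $t=0$.

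Let $y=(y_1,y_2)\in\{z_0,z_0+D\}$. For small $k$, (4.2) gives $|y_2|\le1$. By (4.4), the derivative vanishes at $\sigma=0$. Using $Tz'(\sigma)=\mathrm e^{k\sigma}(-K_1\ell,m\zeta\mathrm e^{\mathrm i\sigma})$ and subtracting the value at $0$, we obtain

$$\mathrm e^{-k\sigma}\partial_\sigma L_\sigma(y)=-B\,\frac{\mathrm e^{k\sigma}-1}k-\operatorname{Re}\big(m\zeta\bar y_2(\mathrm e^{\mathrm i\sigma}-1)\big),$$

where $B=K_1\ell^2-k\operatorname{Re}(m\zeta)$. At $k=0$,

$$B=\frac{4(1+a^2)}{4+a^2}>\sqrt{1+a^2}=|m\zeta|,$$

because $16(1+a^2)>(4+a^2)^2$ for $0<a\le1$. So $B\mathrm e^{-2k}>|m\zeta|$ for small $k$. Finally,

$$\Big|\frac{\mathrm e^{k\sigma}-1}k\Big|\ge\mathrm e^{-2k}\min\{|\sigma|,2\},\qquad|\mathrm e^{\mathrm i\sigma}-1|\le\min\{|\sigma|,2\}.$$

Hence the derivative has the sign of $-\sigma$, which proves the claim.

**Claim 2.** *For small $k>0$, the points $z(\sigma)$ and $\hat z(\sigma)$ with $\sigma\le0$ lie in the half-space $\{y:\langle\nu,y-z_0\rangle\le0\}$.*

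*The proof of Claim 2.* Since $\nu\perp D$, both $\langle\nu,z_0-z(-t)\rangle$ and $\langle\nu,z_0-\hat z(-t)\rangle$ have the form

$$\chi_k(t)=U\,\frac{1-\mathrm e^{-kt}}k+\operatorname{Re}\big(W(1-\mathrm e^{-\zeta t})\big),\qquad t\ge0.$$

The coefficients $(U,W)$ are $(\nu_1\ell,\bar\nu_2)$ and $(\nu_1(\ell+kd_1),\bar\nu_2(1+d_2))$, respectively. We first show that the limit function, for which the fraction equals $t$, satisfies $\chi_0(t)\ge ct$.

At $k=0$, we have $\nu_1=(\lambda+K_0)d_1$ and $\nu_2=-(1-\lambda+\mathrm ia)d_2$. By (4.2) and (4.3),

$$\nu_1>\frac2{\sqrt{4+a^2}}>|\nu_2|.$$

For $\hat z$, this gives $\chi_0(t)\ge(\nu_1-|\nu_2|)\ell t$.

For $z$, put $c_0=2a/(4+a^2)$. Then $\nu_1\ell>c_0$, and

$$\frac{\operatorname{Re}\nu_2}{c_0}=\frac{(1-\lambda)(2+a^2)-a^2}{a(1+a^2)}\ge-\frac12,\qquad\frac{\operatorname{Im}\nu_2}{c_0}=\frac{2+a^2+(1-\lambda)}{1+a^2}\in(0,2].$$

Therefore

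$$\chi_0(t)=\nu_1\ell t+(1-\cos t)\operatorname{Re}\nu_2+\sin t\,\operatorname{Im}\nu_2$$

is at least $c_0t/2$ on $[0,\pi]$. For $t\ge\pi$, it is at least $c_0(t-3)\ge c_0(1-3/\pi)t$.

In either case, choose $t_*$ such that $Ut_*>2|W|$ at $k=0$. For small $k$ and $t\ge t_*$, the first term of $\chi_k$ exceeds $2|W|$, so $\chi_k(t)>0$. On $[0,t_*]$, we have $\chi_k(0)=0$ and $\chi_k'\to\chi_0'$ uniformly. Thus $\chi_k(t)\ge ct/2$ there for small $k$, and the claim follows.

Now fix such a $k$ and define

$$h_0(y)=\sup_{\sigma\le0}L_\sigma(y)+\max\{0,\langle\nu,y-z_0\rangle\},\qquad h(y)=h_0(y)+\frac k2\|y\|^2+\frac{K-K_0}2y_1^2.$$

The coefficients of $L_\sigma$, $\sigma\le0$, are bounded. Hence $h_0$ is finite and convex, $h$ is $k$-strongly convex, and $F=T+\partial h_0$.

By the two claims, $-Tz(\sigma)$ is a subgradient of $h_0$ at both $z(\sigma)$ and $\hat z(\sigma)$. Together with (4.4), this gives (a) and (b). The inclusion $0\in F(0)$ follows on letting $\sigma\to-\infty$.

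The function $L_0$ attains the supremum at both ends of the segment $[z_0,z_0+D]$. By convexity it does so on the whole segment, where also $\langle\nu,y-z_0\rangle=0$. Thus $-Tz_0+r\nu\in\partial h_0(z_0+rD)$, which gives (c).

Finally, if $-T(z_0+D)\in\partial h_0(z_0+D)$, then

$$\langle Tz_0,D\rangle=h_0(z_0)-h_0(z_0+D)\ge\langle T(z_0+D),D\rangle.$$

This contradicts $\lambda>0$ and proves (d). □

It is familiar that schemes with vanishing errors can follow loops of trajectories and equilibria [3]. We now do this within the error allowed by A2. We then remove the errors by adding coordinates. That step is a finite-dimensional substitute for the use of a new direction at every iteration in oracle lower bounds [12].

*Proof of Theorem 4.1.* Take the objects of Lemma 4.1. Put $y^\circ=z_0+D$, $\tau_n=\beta_n/(2\rho_n)$ and $t_n=\sum_{j<n}\tau_j$. Define

$$\eta_n=\tau_n+1/t_{n+1}\ \text{ in case (i)},\qquad\eta_n=(n+1)^{s-1}\ \text{ in case (ii)}.$$

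In both cases $\tau_n\le\eta_n\to0$, and

$$\sum_n\tau_n\eta_n=+\infty,\qquad\sum_n\tau_n\eta_n^2<+\infty.\tag{4.5}$$

In case (i), this follows from the Abel–Dini theorem.

**Claim 1.** *There are bounded sequences $\{y_n\}$, $\{w_n\}$ in $\mathbb R^3$ such that $\{y_n\}$ visits both $0$ and $y^\circ$ infinitely often, and*

$$y_{n+1}=y_n-\tau_n(M_0y_n+w_n),\qquad w_n\in\partial_{\bar\varepsilon_n}h(y_n),\quad\bar\varepsilon_n=c_1\eta_n^2.\tag{4.6}$$

*The proof of Claim 1.* Start from $y_0=0$, and repeat the following three stages.

1. Suppose $y_n=0$. Choose $n'>n$ so large that $\|\hat z(\omega(t_{n+1}-t_{n'}))\|\le\tau_n\eta_n$. Put $y_j=\hat z(\omega(t_j-t_{n'}))$ for $n<j\le n'$. Then $y_{n'}=y^\circ$.
2. Put $y_j=z_0+r_jD$, where $r_{n'}=1$ and $r_{j+1}=\max\{0,\mathrm e^{-\lambda\tau_j}r_j-\tau_j\eta_j\}$, until $z_0$ is reached.
3. Move along the spiral $z$ towards $0$, by arclength $\tau_j\eta_j$ at step $j$, stopping at $0$.

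The spiral has finite length. So by (4.5), stages 2 and 3 end after finitely many steps.

Let $p_j\in F(y_j)$ be the element given by (a), (b) or (c) for the piece on which step $j$ is taken, with $p_j=0$ when $y_j=0$. These elements are bounded, and so is $\hat z''$ on $(-\infty,0]$. Taylor's formula and $\tau_j\le\eta_j$ give

$$\|y_{j+1}-y_j+\tau_jp_j\|\le c\tau_j\eta_j.$$

Define $w_j$ by the equation in (4.6). It lies within $c\eta_j$ of $p_j-M_0y_j\in\partial h(y_j)$. By strong convexity, for all $y$,

$$h(y)-h(y_j)-\langle w_j,y-y_j\rangle\ge\tfrac k2\|y-y_j\|^2-c\eta_j\|y-y_j\|\ge-\frac{c^2\eta_j^2}{2k}.$$

This proves the claim.

**Claim 2.** *In case* (ii), *there are a Lipschitz convex function $\tilde h$ on $\mathbb R^{2N+5}$ and vectors $v_n\to0$ such that $\tilde h$ is differentiable at $X_n=(y_n,v_n)$ and*

$$X_{n+1}=X_n-\tau_n\big(MX_n+\nabla\tilde h(X_n)\big).\tag{4.7}$$

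*Moreover, $(y^\circ,0)$ is not a zero of $M+\partial\tilde h$.*

*The proof of Claim 2.* Let $\vartheta=1-3s/2$. Then $N\vartheta>1$ and $\bar\varepsilon_n/\tau_n=2c_1(n+1)^{-2\vartheta}$.

For small $c_2\in(0,1)$, spherical caps of radii $c_2(n+1)^{-\vartheta}$, $n\ge0$, have total area less than that of the nonnegative part of the unit sphere in $\mathbb R^{N+1}$. Choosing each point outside the caps around its predecessors, we obtain nonnegative unit vectors $\xi_n$ with

$$\|\xi_n-\xi_j\|\ge c_2(n+1)^{-\vartheta},\quad\forall j\ne n.\tag{4.8}$$

Place $\xi_n$ in the first or second factor of $\mathbb R^{N+1}\times\mathbb R^{N+1}$ according to the parity of $n$. Then (4.8) still holds, all inner products are nonnegative, and $\xi_n\perp\xi_{n+1}$.

Since $\tau_n\le1/2$, the numbers $b_n=\tau_n/(1-\tau_n)$ lie in $[\tau_n,2\tau_n]$. For $\Lambda>0$, set

$$v_n=\Lambda b_n\xi_n,\qquad u_n=\Lambda\Big(\xi_n-\frac{b_{n+1}}{\tau_n}\xi_{n+1}\Big).$$

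Then $v_{n+1}=v_n-\tau_n(v_n+u_n)$. Define

$$\psi_j(y,v)=h(y_j)-\bar\varepsilon_j+\langle w_j,y-y_j\rangle+\langle u_j,v\rangle,\qquad\tilde h=\sup_j\psi_j.$$

The coefficients are bounded, so $\tilde h$ is finite, convex and Lipschitz. By (4.6), $\psi_j(\cdot,0)\le h$. Hence, for $j\ne n$,

$$\psi_n(X_n)-\psi_j(X_n)\ge\Lambda^2b_n\big(1-\langle\xi_j,\xi_n\rangle\big)-\bar\varepsilon_n\ge\tfrac12\Lambda^2c_2^2\tau_n(n+1)^{-2\vartheta}-\bar\varepsilon_n.$$

For $\Lambda^2\ge8c_1/c_2^2$, the right-hand side is at least $\bar\varepsilon_n>0$. As the $\psi_j$ have a common Lipschitz constant, $\tilde h=\psi_n$ near $X_n$. This proves (4.7).

Finally, $\tilde h(\cdot,0)\le h$. Equality holds at $y^\circ$, because $y_n=y^\circ$ infinitely often and $\bar\varepsilon_n\to0$. If $(y^\circ,0)$ were a zero of $M+\partial\tilde h$, we would therefore have $-M_0y^\circ\in\partial h(y^\circ)$, contrary to (d).

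**Claim 3.** *After rescaling,* (4.6) *and* (4.7) *are runs of* (BPS) *with the stated properties.*

*The proof of Claim 3.* Multiply all iterates and subgradients by $\kappa>0$. Replace $h$ by $\kappa^2h(\cdot/\kappa)$, and likewise $\tilde h$. The recursions are preserved, zeros are multiplied by $\kappa$, and the errors in (4.6) become $\varepsilon_n=\kappa^2\bar\varepsilon_n$. These errors satisfy A2 by (4.5).

Call the new iterates $x_n$. Let $w_n^1=Mx_n$, and let $w_n^2$ be the rescaled subgradient of the cost. For small $\kappa$, both have norm at most $\rho$, so $\alpha_n=2\tau_n$. Also, all points $x_n$ and $x_n-\alpha_nw_n^i$ lie in the interior of $C$. The projections are then inactive, and the recursion is (BPS).

The run clusters at $0$ and at $\kappa y^\circ$ in case (i), or $(\kappa y^\circ,0)$ in case (ii). The latter point is interior to $C$, and it is not a solution by (d) or Claim 2, respectively. It differs from $0$ by (a) and (d). □

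## 5. Further remarks

**Remark 5.1.** Outside the range studied above, the rotation of [9, Remark 4.3] is already an obstruction. Let $H=\mathbb R^d$ and $A\ne0$, and suppose that $S$ has two negative eigenvalues. The pairs $(x,y)$ spanning a plane on which $S$ is negative definite form a nonempty open set. One such pair therefore has $\langle Ax,y\rangle\ne0$.

Let $\Pi$ be the orthogonal projection onto its plane, and let $C$ be the unit disc of that plane. Take $Q=0$, $q=0$ and $h(x)=-\frac12\langle S\Pi x,\Pi x\rangle$. The only solution is $0$. Near it, (BPS) with exact gradients reads

$$x_{n+1}=x_n-\tfrac12\alpha_n\Pi Ax_n.$$

Here $\|x_n\|$ is nondecreasing, and it grows only by a bounded factor because $\sum\beta_n^2<+\infty$. Runs from small nonzero points thus stay away from the solution.

If $a>\mu$ and $K\ge\mu$, the same argument applies, in an adapted norm, to

$$M=\begin{pmatrix}-K&-a\\a&\mu\end{pmatrix},\qquad h(x)=\tfrac12(K-\mu)x_1^2,$$

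since $M+\nabla^2h$ has nonzero imaginary eigenvalues.

**Remark 5.2.** No example of that kind exists under (1.2) with $\|A\|\le\mu$. Let $B$ be self-adjoint and positive semidefinite. Suppose that a compression of $M+B$ to a subspace has a nonreal eigenvalue with nonpositive real part.

On the corresponding invariant plane, let $s_1\le s_2$ be the eigenvalues of the symmetric part. The plane meets $e^\perp$ nontrivially, so $s_2\ge\mu$, while $s_1+s_2\le0$. The discriminant is then at least $(s_2-s_1)^2-4\|A\|^2\ge0$, a contradiction. Hence a search for linear oscillations cannot detect the threshold in Theorem 4.1. In this respect the example resembles the counterexamples to the Aizerman and Kalman conjectures surveyed in [10].

**Remark 5.3.** Theorem 3.1 covers problems without a Minty solution. Take the matrix $M_0$ with any $K,a>0$ satisfying (3.1), together with $Q=0$, $q=0$, $h=0$ and the ball of radius $2$. The solutions are $0$ and $\pm2e$. Since $f(e,x)+f(-e,x)=2K>0$, no point $x$ satisfies $f(y,x)\le0$ for all $y\in C$. In particular, $f$ is not pseudomonotone.

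We have not used [9, Theorem 3.1]. Its proof passes from a weak cluster point to norm convergence, a step that needs a compactness argument in infinite dimension. In our setting, compactness is supplied by the curve $\gamma$.

**Remark 5.4.** The condition on arcs in Theorem 3.1 cannot simply be omitted. For $f_1(x,y)=(y-x)^2$, $f_2=0$ and $C=[-1,1]$, every number of modulus at most $2\sqrt{\varepsilon_n}$ is an admissible $w_n^1$. With $\varepsilon_n=\eta_n^2$ as in (4.5), the iterates can oscillate indefinitely within the solution set $C$.

## 6. Conclusions

For affine bifunctions with a Lipschitz convex cost on a bounded set, runs of (BPS) with bounded subgradients tolerate one negative direction. For $0<a\le\mu$, the tolerated size of that direction is $4\mu^3/a^2+O(\mu)$. Beyond this level a nonlinear obstruction appears, although linear rotations remain impossible.

The exact threshold within the window of width $10\mu$ remains open. We also do not know whether the failure can occur with a twice continuously differentiable cost on a ball, or with exact subgradients in $\mathbb R^3$.
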